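# Superhedging duality in illiquid markets by elimination of variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives short proofs of Pennanen's theorems on markets with convex trading costs, finitely many assets and finitely many trading dates. If the self-financing strategies of the recession market form a linear space, then the claims that can be superhedged for free form a set closed in probability. This yields the dual representation of superhedging costs for integrable claims and premiums, provided the cost of the zero claim is not $-\infty$. Without portfolio constraints, robust no-arbitrage is equivalent to the existence of a strictly consistent deflator, and here the original finiteness assumption on the recession costs can be dropped. Both theorems follow from one induction, which solves a random linear inequality one scalar unknown at a time. No compactness argument for trading strategies is needed.

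**Key words:** Illiquidity, superhedging, Fourier–Motzkin elimination

## 1 Introduction

Duality in discrete-time finance is usually established in two stages. One shows that the set of claims that can be superhedged for free is closed, and one then separates this set from other claims; see e.g. Schachermayer [20, 21]. Pennanen [13] carried this out for convex trading costs and convex portfolio constraints without a numeraire. His dual representation rests on a closedness theorem [13, Theorem 8], from which he also derives a fundamental theorem of asset pricing [13, Theorem 14]. This paper proves both theorems and the dual representation in their full generality.

In [13], closedness is deduced from [12, Theorem 5.2], which relies on a criterion for almost sure boundedness of sequences of strategies. The extension by Pennanen and Perkkiö [15] combines that criterion with dynamic programming, measurable projections and a Komlós-type lemma. The proof of the fundamental theorem in [13] also needs an intermediate market, the Kreps–Yan theorem, a formula with dual attainment for the support function of the hedgeable claims, and the local martingale theorems of Jacod and Shiryaev [8].

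For conical models, the shortest proofs we know are those of Kabanov and Stricker [10, 11] and Kabanov, Rásonyi and Stricker [9]. They normalize a sequence of strategies, extract a random subsequence, reduce the dimension, and finally apply a separation theorem. Other approaches include utility maximization in liquid markets (Rogers [18], Edigarian and Rygiel [6]) and backward recursions for random sets (Rokhlin [19], Burzoni and Šikić [4]).

Our proof has two steps. First, the budget and portfolio constraints are written as a single linear inequality $a\cdot x\le u$ on the product of $\Omega$ and a countable set. Pennanen's linearity condition becomes the ordinary no-arbitrage condition for $a$. Second, the inequality is solved one coordinate at a time. The admissible values of a coordinate form a random interval, and we take its left endpoint. The resulting solvability criterion gives closedness by dominated convergence, and it gives the deflator by exhaustion and averaging. None of the tools listed in the two preceding paragraphs is needed for these two theorems. We use only elementary probability and three textbook facts stated in Section 2. Infinite-dimensional separation appears once, in the passage from closedness to the formula for the superhedging cost.

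Several of the ideas come from earlier work. Bouchard, Deng and Tan [2] removed proportional transaction costs by enlarging the probability space. Basu, Martin and Ryan [1] developed Fourier–Motzkin elimination for deterministic systems of infinitely many inequalities, and identified variables bounded from only one side as the obstruction to duality. Choosing a point between lower and upper bounds is also the extension step of the Hahn–Banach theorem, and Bouchard and Nutz [3] use induction on the number of statically traded options. The linear statements of Section 4 are known: they amount to the theorem of Dalang, Morton and Willinger [5] under restricted information, due to Kabanov and Stricker [11]. Our contribution is their proof by conditional elimination, together with the reduction of the results of [13] to them.

Section 2 describes the model, and Section 3 derives the dual representation from closedness. Section 4 contains the elimination argument. Sections 5 and 6 apply it to closedness and to the fundamental theorem.

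## 2 Superhedging under convex costs and constraints

We use the model and notation of [13]. Fix a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t=0}^T,P)$ and a finite set $J$ of assets. Relations between random objects are understood almost surely. Let $\mathcal M$ be the space of adapted real-valued processes, and let $\mathcal N_0$ be the space of adapted $\mathbb R^J$-valued processes $x$ with $x_T=0$. We put $x_{-1}=0$ and $\Delta x_t=x_t-x_{t-1}$.

A *cost process* $S$ consists of $\mathcal F_t$-measurable convex normal integrands $S_t$ on $\mathbb R^J\times\Omega$ with $S_t(0,\omega)=0$. Thus the epigraph of $S_t(\cdot,\omega)$ is closed, convex and $\mathcal F_t$-measurable in $\omega$. Such a function never takes the value $-\infty$. *Portfolio constraints* are $\mathcal F_t$-measurable closed convex random sets $D_t\subseteq\mathbb R^J$ containing the origin. The claims that can be superhedged for free form the convex set
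$$
\mathcal C=\{c\in\mathcal M\mid \exists x\in\mathcal N_0:\ S_t(\Delta x_t)+c_t\le0,\ x_t\in D_t\ \ \forall t\}.
$$
For a premium process $p\in\mathcal M$, the *superhedging cost* is
$$
\pi(c)=\inf\{\alpha\in\mathbb R\mid c-\alpha p\in\mathcal C\}.
$$

For a closed convex function $f$ on $\mathbb R^J$ with $f(0)=0$, write
$$
f^*(v)=\sup_x\{v\cdot x-f(x)\},\qquad f^\infty(x)=\sup_{\alpha>0}\frac{f(\alpha x)}{\alpha},
$$
and $\operatorname{lin}f=\{x\mid f^\infty(-x)\le-f^\infty(x)\}$. With $D_t^\infty=\bigcap_{\alpha>0}\alpha D_t$, the self-financing strategies of the *recession market* $(S^\infty,D^\infty)$ form the convex cone
$$
\mathcal L=\{x\in\mathcal N_0\mid S_t^\infty(\Delta x_t)\le0,\ x_t\in D_t^\infty\ \ \forall t\}.
$$

We will use the following standard facts.

**(F1)** A function $f$ as above satisfies $f=f^{**}$. Moreover, $v\in\operatorname{ri}\operatorname{dom}f^*$ if and only if $v\cdot x\le f^\infty(x)$ for all $x$, with strict inequality for $x\notin\operatorname{lin}f$. See [16, Theorems 12.2, 13.1 and 13.3].

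**(F2)** The conjugate of a normal integrand is a normal integrand. A measurable mapping with nonempty closed values in a Euclidean space has a sequence of measurable selections whose values are dense in it at every $\omega$. See [17, Theorems 14.50 and 14.5].

**(F3)** Every family of extended real-valued $\mathcal G$-measurable random variables has an essential supremum, that is, a least $\mathcal G$-measurable upper bound in the almost sure order. It likewise has an essential infimum. See [7, Appendix A.5].

**Lemma 1** *Let $f$ be an $\mathcal F_t$-measurable convex normal integrand with $f(0)=0$. There are $\mathcal F_t$-measurable $(v^k,b^k):\Omega\to\mathbb R^J\times\mathbb R_+$, $k\in\mathbb N$, such that*
$$
f(x)=\sup_k\{v^k\cdot x-b^k\},\qquad f^\infty(x)=\sup_k v^k\cdot x\qquad\forall x\in\mathbb R^J.
$$

**Proof.** By (F2), choose a dense sequence $(v^k,b^k)$ of selections of $\operatorname{epi}f^*$. Then $b^k\ge0$ because $f(0)=0$, and the first formula is $f=f^{**}$. The second follows by interchanging the suprema in $\sup_{\alpha>0}\sup_k\{v^k\cdot x-b^k/\alpha\}$. $\square$

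## 3 Dual representation under closedness

Let $\mathcal M^1$ and $\mathcal M^\infty$ consist of the integrable and the essentially bounded elements of $\mathcal M$. The pairing $\langle c,y\rangle=E\sum_{t=0}^Tc_ty_t$ identifies $\mathcal M^\infty$ with the dual of $\mathcal M^1$. Put
$$
\mathcal C^1=\mathcal C\cap\mathcal M^1,\qquad \sigma_{\mathcal C^1}(y)=\sup_{c\in\mathcal C^1}\langle c,y\rangle .
$$
The next statement is [13, Proposition 3], which goes back to [14]. The proof below avoids a separate study of the lower semicontinuity of $\pi$.

**Proposition 2** *Suppose that $\mathcal C$ is closed in probability and $p\in\mathcal M^1$. Then $\pi(0)>-\infty$ if and only if $\langle p,y\rangle=1$ for some $y\in\operatorname{dom}\sigma_{\mathcal C^1}$. When this holds,*
$$
\pi(c)=\sup_{y\in\mathcal M^\infty}\{\langle c,y\rangle-\sigma_{\mathcal C^1}(y)\mid\langle p,y\rangle=1\}\qquad\forall c\in\mathcal M^1. \tag{1}
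$$

**Proof.** Let $Y$ be the convex cone $\operatorname{dom}\sigma_{\mathcal C^1}$, and let $Y_1=\{y\in Y\mid\langle p,y\rangle=1\}$. Fix $c\in\mathcal M^1$ and put $g(y)=\langle c,y\rangle-\sigma_{\mathcal C^1}(y)$. The set $\mathcal C^1$ is convex, norm closed and contains $0$, so the separation theorem gives
$$
c-\alpha p\in\mathcal C\iff g(y)\le\alpha\langle p,y\rangle\quad\forall y\in Y. \tag{2}
$$
If $Y_1$ is empty, then $\langle p,\cdot\rangle\le0$ on $Y$. For $c=0$ we have $g\le0$, so every $\alpha\le0$ satisfies (2) and $\pi(0)=-\infty$.

If $Y_1$ is nonempty, (2) gives $\pi(c)\ge\gamma:=\sup_{Y_1}g>-\infty$. It remains to show that $\pi(c)\le\gamma$ when $\gamma$ is finite. The function $h=g-\gamma\langle p,\cdot\rangle$ is superadditive and positively homogeneous on $Y$, and $\sup_{Y_1}h=0$. Hence $h\le0$ wherever $\langle p,\cdot\rangle>0$. Given $y\in Y$, take $\lambda>|\langle p,y\rangle|$. Then
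$$
h(y)+\lambda h(y')\le h(y+\lambda y')\le0\qquad\forall y'\in Y_1 .
$$
Taking the supremum over $y'$ gives $h(y)\le0$. Thus $\alpha=\gamma$ satisfies (2). $\square$

## 4 Elimination in random linear inequalities

This section does not involve the market model. Consider a probability space with sub-sigma-algebras $\mathcal G_1\subseteq\dots\subseteq\mathcal G_n$ and an $\mathbb R^n$-valued random vector $a$. Let $\mathcal X$ be the space of $x=(x_1,\dots,x_n)$ with each $x_j$ real-valued and $\mathcal G_j$-measurable. We ask for which random variables $u$ the inequality $a\cdot x\le u$ has a solution $x\in\mathcal X$. The relevant hypothesis is
$$
x\in\mathcal X,\quad a\cdot x\le0\quad\Longrightarrow\quad a\cdot x=0. \tag{NA}
$$
The vector $a$ need not be adapted, and the $\mathcal G_j$ may repeat. This is why scalar unknowns suffice.

For integrable $a$, define the cone of multipliers
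$$
\mathcal Z=\{z\in L^\infty_+\mid E[za_j\,|\,\mathcal G_j]=0,\ j=1,\dots,n\}.
$$
In this section, a prime indicates that the index $j=1$ is omitted. Thus $a'=(a_2,\dots,a_n)$, and $\mathcal Z'\supseteq\mathcal Z$ is defined by the conditions with $j\ge2$. When $n=0$, we have $a\cdot x=0$ and $\mathcal Z=L^\infty_+$.

**Lemma 3** *Let $a$ and $u$ be integrable. If $a\cdot x\le u$ for some $x\in\mathcal X$, then $E[zu]\ge0$ for all $z\in\mathcal Z$.*

**Proof.** We use induction on $n$, the case $n=0$ being clear. With $A=\{|x_1|\le\nu\}\in\mathcal G_1$, we have $a'\cdot(1_Ax')\le1_A(u-a_1x_1)$, and the right side is integrable. The induction hypothesis gives
$$
E[z1_Au]\ge E[1_Ax_1\,za_1]=0\qquad\forall z\in\mathcal Z.
$$
Let $\nu\to\infty$. $\square$

The converse is the main step of the paper.

**Theorem 4** *Let $a$ and $u$ be bounded, and assume (NA). If $E[zu]\ge0$ for all $z\in\mathcal Z$, then $a\cdot x\le u$ for some $x\in\mathcal X$.*

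**Proof.** For $n=0$, take $z=1_{\{u<0\}}$. Let $n\ge1$ and assume the theorem for $n-1$ unknowns. It applies to $a'$, which inherits (NA). For $z\in\mathcal Z'$, put
$$
\alpha(z)=E[za_1\,|\,\mathcal G_1],\qquad\beta(z)=E[zu\,|\,\mathcal G_1].
$$
It suffices to find a real-valued $\mathcal G_1$-measurable $x_1$ such that
$$
\alpha(z)x_1\le\beta(z)\qquad\forall z\in\mathcal Z'. \tag{3}
$$
Indeed, $\hat u=(u-a_1x_1)/(1+|x_1|)$ is then bounded, and conditioning on $\mathcal G_1$ shows that $E[z\hat u]\ge0$ for all $z\in\mathcal Z'$. By induction, $a'\cdot x'\le\hat u$ for some $x'\in\mathcal X'$, and $x=(x_1,(1+|x_1|)x')$ is a solution.

*The inequalities (3) are compatible.* The cone $\mathcal Z'$ is stable under linear combinations with bounded nonnegative $\mathcal G_1$-measurable coefficients, and $\alpha$ and $\beta$ respect such combinations. If $\zeta\in\mathcal Z'$ and $\alpha(\zeta)=0$, then $1_A\zeta\in\mathcal Z$ for every $A\in\mathcal G_1$, so $\beta(\zeta)\ge0$ by assumption. Given $z,w\in\mathcal Z'$, apply this to
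$$
\zeta=1_{\{\alpha(z)=0\}}z\qquad\text{and}\qquad\zeta=1_{\{\alpha(z)<0<\alpha(w)\}}\big(\alpha(w)z-\alpha(z)w\big).
$$
We obtain
$$
\beta(z)\ge0\ \text{ on }\{\alpha(z)=0\},\qquad
\frac{\beta(z)}{\alpha(z)}\le\frac{\beta(w)}{\alpha(w)}\ \text{ on }\{\alpha(z)<0<\alpha(w)\}. \tag{4}
$$
Let $l(z)$ equal $\beta(z)/\alpha(z)$ on $\{\alpha(z)<0\}$ and $-\infty$ elsewhere. Let $r(z)$ equal $\beta(z)/\alpha(z)$ on $\{\alpha(z)>0\}$ and $+\infty$ elsewhere. By (4) and (F3),
$$
l:=\operatorname*{ess\,sup}_{z\in\mathcal Z'}l(z)\ \le\ \operatorname*{ess\,inf}_{z\in\mathcal Z'}r(z)=:r .
$$

*The inequalities (3) never bound $x_1$ from only one side.* Suppose that $A\in\mathcal G_1$ and that $\alpha(z)\le0$ on $A$ for every $z\in\mathcal Z'$. The induction hypothesis, with right side $-1_Aa_1$, gives $x'\in\mathcal X'$ such that
$$
1_Aa_1+a'\cdot x'\le0 .
$$
By (NA), equality holds, so $a'\cdot(-x')=1_Aa_1$. Lemma 3 now gives $E[1_A\alpha(z)]\ge0$, and hence $\alpha(z)=0$ on $A$, for every $z\in\mathcal Z'$. Replacing $a_1$ by $-a_1$, we reach the same conclusion if all $\alpha(z)$ are nonnegative on $A$.

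These two cases apply to $A=\{r=+\infty\}$ and $A=\{l=-\infty\}$, respectively. So every $\alpha(z)$ vanishes on the union $B$ of these two sets. Outside $B$ we have $-\infty<l\le r<+\infty$. Set $x_1=0$ on $B$ and $x_1=l$ elsewhere. Then (3) holds on $\{\alpha(z)=0\}$ by (4), and on $\{\alpha(z)\ne0\}$ because $l(z)\le x_1\le r(z)$ there. $\square$

Dividing an inequality by a strictly positive random variable changes neither its solutions nor (NA). We can therefore dispense with boundedness.

**Corollary 5** *Let $a$ be any random vector satisfying (NA).*

*(a) The set $\mathcal U=\{u\in L^0\mid\exists x\in\mathcal X:\ a\cdot x\le u\}$ is closed in probability.*

*(b) For every real random variable $m\ge1+|a|$, there is a $z$ with $0<z\le1/m$ such that $E[z\,a\cdot x]=0$ for all bounded $x\in\mathcal X$.*

**Proof.** (a) Let $u^\nu\in\mathcal U$ converge to $u$ in probability. We may assume that the convergence is almost sure. After dividing $a$, $u^\nu$ and $u$ by $1+|a|+\sup_\nu|u^\nu|$, we may also assume that they are all bounded by $1$. By Lemma 3 and dominated convergence, $E[zu]=\lim E[zu^\nu]\ge0$ for all $z\in\mathcal Z$. Theorem 4 gives $u\in\mathcal U$.

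(b) We use the usual Halmos–Savage exhaustion. Let $\mathcal Z$ be the cone of multipliers of the bounded vector $a/m$. Choose $z^\nu\in\mathcal Z$ with $z^\nu\le1$ and $P(z^\nu>0)\to\sup_{w\in\mathcal Z}P(w>0)$. Then $\bar z=\sum_{\nu\ge1}2^{-\nu}z^\nu$ belongs to $\mathcal Z$ and attains the supremum. Every $w\in\mathcal Z$ vanishes on $B=\{\bar z=0\}$, since otherwise $\bar z+w$ would exceed the supremum. Theorem 4 thus gives $x\in\mathcal X$ with $(a/m)\cdot x\le-1_B$, and (NA) forces $P(B)=0$. Take $z=\bar z/m$. $\square$

## 5 Closedness of $\mathcal C$

We now write the market in the form studied in Section 4. Apply Lemma 1 to $S_t$ and to the function equal to $0$ on $D_t$ and $+\infty$ elsewhere. Denote the resulting sequences by $(s_t^k,b_t^k)$ and $(w_t^k,d_t^k)$. A strategy $x\in\mathcal N_0$ satisfies the conditions in the definition of $\mathcal C$ exactly when
$$
s_t^k\cdot\Delta x_t\le b_t^k-c_t,\qquad w_t^k\cdot x_t\le d_t^k\qquad\forall t,k. \tag{5}
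$$
By the second formula of Lemma 1, $x\in\mathcal L$ exactly when (5) holds with all right sides replaced by zero.

Let $I$ be the countable set that indexes the inequalities in (5). Choose a probability $\mu$ on $I$ that charges every point, and equip $\Omega\times I$ with $P\otimes\mu$. List the $n=T|J|$ coordinates of $x_0,\dots,x_{T-1}$ in chronological order. If the $j$th coordinate belongs to $x_t$, let
$$
\mathcal G_j=\{A\times I\mid A\in\mathcal F_t\}.
$$
The elements of $\mathcal X$ do not depend on $i\in I$, so $\mathcal X$ is identified with $\mathcal N_0$.

Write the $i$th inequality in (5) as $a(\omega,i)\cdot x(\omega)\le u_c(\omega,i)$. A relation holds $P\otimes\mu$-almost surely if and only if it holds $P$-almost surely for each $i$. Therefore
$$
\mathcal C=\{c\in\mathcal M\mid u_c\in\mathcal U\},\qquad\mathcal L=\{x\in\mathcal X\mid a\cdot x\le0\}. \tag{6}
$$
This gives [13, Theorem 8] at once.

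**Theorem 6** *The set $\mathcal C$ is closed in probability whenever $\mathcal L$ is a linear space.*

**Proof.** By (6) and linearity, $a\cdot x\le0$ implies $a\cdot(-x)\le0$. So (NA) holds, and $\mathcal U$ is closed by Corollary 5(a). The map $c\mapsto u_c$ is continuous in probability, since $|u_c-u_{\bar c}|\le\max_t|c_t-\bar c_t|$. By (6), $\mathcal C$ is closed. $\square$

Combining this with Proposition 2, we obtain the dual representation.

**Corollary 7** *If $\mathcal L$ is linear, $p\in\mathcal M^1$ and $\pi(0)>-\infty$, then (1) holds.*

The sufficient conditions in [13, Examples 9–12] all imply that $\mathcal L$ is linear, so they are covered as well.

## 6 Robust no-arbitrage and strictly consistent deflators

Throughout this section, $D_t\equiv\mathbb R^J$. A cost process is *arbitrage-free* if its set $\mathcal C$ contains no nonnegative claim process other than $0$. Following [13], $S$ satisfies the *robust no-arbitrage* condition if there is an arbitrage-free sublinear cost process $\tilde S$ such that, for all $t$,
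$$
\tilde S_t(x)\le S_t^\infty(x)\quad\forall x\in\mathbb R^J,\qquad
\tilde S_t(x)<S_t^\infty(x)\quad\forall x\notin\operatorname{lin}S_t. \tag{7}
$$

**Definition 8** *A strictly consistent deflator for $S$ is an adapted process $y>0$ such that $ys$ is a martingale for some adapted process $s$ with $s_t\in\operatorname{ri}\operatorname{dom}S_t^*$ for all $t$.*

For finite-valued $S^\infty$, the equivalence of (a) and (c) below, with $y$ bounded, is [13, Theorem 14]. We do not assume finiteness. The short argument for (a) $\Rightarrow$ (b) is that of [13, Example 10], whose counterparts for currency markets are in [21, 9].

**Theorem 9** *For a cost process $S$ without portfolio constraints, the following are equivalent.*

*(a) $S$ satisfies the robust no-arbitrage condition.*

*(b) $\mathcal L$ is a linear space.*

*(c) $S$ has a strictly consistent deflator.*

*When they hold, $y$ and $s$ in Definition 8 can be chosen so that both $y$ and $ys$ are bounded.*

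**Proof.** We will use summation by parts: for $x\in\mathcal N_0$ and any $\mathbb R^J$-valued process $v$,
$$
\sum_{t=0}^Tv_t\cdot\Delta x_t=-\sum_{t=0}^{T-1}x_t\cdot\Delta v_{t+1}. \tag{8}
$$

(a) $\Rightarrow$ (b). Let $x\in\mathcal L$. Then $\tilde S_t(\Delta x_t)\le S_t^\infty(\Delta x_t)\le0$, so in the market $\tilde S$ the strategy $x$ superhedges the nonnegative claim $c_t=-\tilde S_t(\Delta x_t)$. This claim must vanish, and so $\tilde S_t(\Delta x_t)=S_t^\infty(\Delta x_t)=0$. By (7), $\Delta x_t\in\operatorname{lin}S_t$, which gives $S_t^\infty(-\Delta x_t)\le0$. Thus $-x\in\mathcal L$, and the convex cone $\mathcal L$ is linear.

(b) $\Rightarrow$ (c). Use the construction of Section 5 with the budget inequalities only, so that $I$ consists of the pairs $(t,k)$. As in the proof of Theorem 6, (NA) holds. Let $z$ be given by Corollary 5(b) for
$$
m(\omega,t,k)=1+|a(\omega,t,k)|+|s_t^k(\omega)|,
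$$
and define
$$
y_t^k=\mu(t,k)\,E[z(\cdot,t,k)\,|\,\mathcal F_t],\qquad y_t=\sum_ky_t^k,\qquad v_t=\sum_ky_t^ks_t^k .
$$
We have $y_t^k>0$ and $y_t^k(1+|s_t^k|)\le\mu(t,k)$. The series therefore converge absolutely, and $y$ and $v$ are bounded and adapted. Since $s_t^k\cdot\Delta x_t$ is $\mathcal F_t$-measurable, every bounded $x\in\mathcal N_0$ satisfies
$$
0=\sum_{t,k}\mu(t,k)\,E[z(\cdot,t,k)\,s_t^k\cdot\Delta x_t]=E\sum_{t=0}^Tv_t\cdot\Delta x_t .
$$
By (8), $v$ is a martingale.

Put $s_t=v_t/y_t$. At almost every $\omega$, this is an average of the $s_t^k$ in which every weight is strictly positive. For all $x\in\mathbb R^J$, we thus have
$$
s_t\cdot x\le\sup_ks_t^k\cdot x=S_t^\infty(x).
$$
Equality forces $s_t^k\cdot x=S_t^\infty(x)$ for every $k$. In that case $S_t^\infty(-x)=-S_t^\infty(x)$, so $x\in\operatorname{lin}S_t$. By (F1), $s_t\in\operatorname{ri}\operatorname{dom}S_t^*$. This proves (c) and the boundedness assertion.

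(c) $\Rightarrow$ (a). Let $y$ and $s$ be as in Definition 8, and put $v=ys$. By (F1), the linear cost process $\tilde S_t(x)=s_t\cdot x$ satisfies (7). Suppose that $s_t\cdot\Delta x_t+c_t\le0$ for all $t$, where $x\in\mathcal N_0$ and $c\in\mathcal M$ is nonnegative. Multiplying by $y_t$, summing and using (8), we get
$$
-\sum_{t=0}^{T-1}x_t\cdot\Delta v_{t+1}\le u:=-\min\Big\{1,\sum_{t=0}^Ty_tc_t\Big\}.
$$
Apply Lemma 3 on the original probability space, with the coordinates of the $-\Delta v_{t+1}$ as coefficients. Since $v$ is a martingale, $z=1$ is a multiplier, so $Eu\ge0$. As $y>0$, this gives $c=0$. Hence $\tilde S$ is arbitrage-free. $\square$

**Example 10 (Liquid markets)** *Let $S_t(x)=s_t\cdot x$, where one component of $s$ is identically $1$. Then $\operatorname{dom}S_t^*=\{s_t\}$, and robust no-arbitrage is the same as no-arbitrage. Under this condition, the deflator $y$ of Theorem 9 is a bounded strictly positive martingale, and $y_T/Ey_T$ is the density of an equivalent martingale measure for $s$. The argument thus includes a proof of the theorem of Dalang, Morton and Willinger [5].*
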